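# Difference-in-Differences with Many Control Variables When Either Composition Is Stable or Effects Are Homogeneous

Claude

*Autonomous unpublished manuscript*

## Abstract

With repeated cross sections, the semiparametric difference-in-differences (DID) estimator allows heterogeneous effects but needs a stable population. The linear DID regression allows the population to change but needs homogeneous effects and trends. This paper determines how accurately the effect on the treated can be estimated when one of these two models holds and it is not known which. The DID weights are taken as given, and overlap and boundedness conditions are imposed.

First, for every fixed matrix of controls with a bounded number of time-varying coefficients, the minimax error is, up to constants, an explicit function of the weights and leverages. A new estimator attains it. The error can stay bounded away from zero even when each model alone allows $\sqrt N$-consistency.

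Second, for a bounded outcome and $L$ randomly sampled categories with unknown shares, the minimax rate is $N^{-1/2}+\min\{1,\sqrt L\,(L\wedge N)^{1/4}/N\}$. Hence $\sqrt N$-consistency is possible exactly when $L=O(N^{2/3})$. At $L\asymp N$, two $\sqrt N$-estimable models have a union with rate $N^{-1/4}$.

Third, I find the minimax exponent for a bounded outcome and $d$ continuous controls whose unknown density is bounded above and below. The change in composition and the outcome levels have Hölder orders $\alpha,\beta\le1$. The union is polynomially harder than both models exactly when $\beta<\alpha$ and $\alpha+\beta<d/2$.

## 1 Introduction

Researchers who apply DID to repeated cross sections usually choose between two estimators. The first is a linear regression on the controls, a period dummy and a treatment interaction. It tolerates changes in who is sampled, but under heterogeneous effects it estimates the wrong weighted average. The second is the semiparametric estimator of Abadie (2005), which Chang (2018) adapted to many controls by means of an orthogonal score. It tolerates heterogeneous effects, but it assumes that group membership and the controls have the same distribution in both periods.

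The choice can matter. In Chang's application the regression gives $-2.9$, while the semiparametric estimates lie between $-7.5$ and $-9.2$. Chang suggests that the linear specification may be at fault. In principle, a gap between the two estimators can also come from a change in composition, and then the regression is the one to believe.

It is natural to ask for a doubly robust procedure, one that is accurate whenever either model is right. Such a procedure exists when the first-stage functions can be estimated well, because Sant'Anna and Xu (2025) can then dispense with both assumptions. With many controls these functions need not be consistently estimable, although each conventional estimator is still $\sqrt N$-consistent in its own model. This paper finds the cost of double robustness in that situation. Throughout, the weights are given, and overlap and boundedness conditions hold.

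The first contribution is an answer for each design (Theorem 1). Let $w_i$ be the DID weights and $h_i$ the leverages of the controls, and let a bounded number of coefficients vary over time. Conditional on the controls, the minimax error over the two models is, up to constants,
$$
\rho=\frac1N\min_{I\subset\{1,\dots,N\}}\Big\{\sum_{i\in I}|w_i|+\Big(\sum_{i\notin I}\frac{w_i^2}{1-h_i}\Big)^{1/2}\Big\}. \tag{1.1}
$$
No regularity condition is placed on the controls. When the leverages are bounded away from one, a closed-form estimator is $\sqrt N$-consistent under either model, even if the number of controls is proportional to $N$. If both models fail, its additional error is bounded by the product of the two violations (Theorem 2).

The second contribution concerns a bounded outcome and a randomly sampled control with $L$ categories (Theorem 3). The semiparametric model allows $\sqrt N$-consistency for every $L$, and the regression model allows it for $L=O(N)$. Their union allows it if and only if $L=O(N^{2/3})$. At $L\asymp N$ the best rate is $N^{-1/4}$. Knowing the population shares of the categories restores $\sqrt N$-consistency up to $L=O(N)$.

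The third contribution concerns data-driven tuning. Chang shows that, under stationarity and enough smoothness, bandwidths of the order chosen by cross-validation suffice. Theorem 4 gives the minimax exponent when stationarity is in doubt, for Hölder orders at most one and an unknown density that is bounded above and below. If the change in composition is smoother than the outcome levels, and the two orders sum to less than $d/2$, every procedure loses a power of $N$ in at least one model. This includes all pretests and all bandwidth selectors.

The weighting of effects by regressions is studied by Angrist (1998) and Miller, Shenhav and Grosz (2023). Hong (2013) and Sant'Anna and Xu (2025) study compositional change. The latter also propose a test of stationarity, which does not reject in the data that Chang used. Arkhangelsky, Imbens, Lei and Luo (2024) obtain a related double robustness for panels.

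Leverage and leave-one-out corrections appear in Wu and Gagnon-Bartsch (2018), Kline, Saggio and Sølvsten (2020), and Lei and Ding (2021), and my correction is of the same kind. In the literature on many regressors, including Cattaneo, Jansson and Newey (2018), leverage bounds serve as sufficient conditions. Theorem 1 gives a necessary and sufficient one for the present problem.

The work closest to Theorem 3 is Zeng, Balakrishnan, Han and Kennedy (2024). They treat many categories under unrestricted effects, under homogeneity and under known shares, but not the union considered here. The work closest to Theorem 4 is Liu, Mukherjee, Robins and Tchetgen Tchetgen (2021), who adapt to unknown smoothness at a logarithmic cost when the covariate density is smooth enough. Aronow and Lopatto (2026) and Hou and Li (2026) show that a rough density can slow estimation within a single model. Cai and Low (2004) study unions of parameter spaces for linear functionals in white noise.

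The proofs borrow three ideas. Hiding rare categories among common ones comes from closeness testing (Batu et al., 2013; Chan et al., 2014). Poissonized moment matching is used by Wu and Yang (2016), and Aronow and Lopatto (2026) match moments under a rough design. Testing at several resolutions follows Ingster (2000).

**Plan of the paper.** Section 2 defines the two models. Section 3 presents the new estimators and the theorems. Section 4 gives examples, and Section 5 concludes. All proofs are in the appendix.

## 2 The Conventional DID Estimators

Unit $i$ has group $D_i\in\{0,1\}$ and controls $X_i$. It is observed in period $T_i\in\{0,1\}$, with outcome $Y_i$. Given $(D_i,X_i)$, the period is independent of the potential outcomes. Fix constants $\kappa\in(0,1/4]$ and $B\ge4$.

The minimax error for a parameter $\theta_0$ over a model $\mathcal P$ is
$$
R(\mathcal P)=\inf\Big\{r:\ \text{some estimator }\hat\theta\text{ has }\sup_{P\in\mathcal P}P(|\hat\theta-\theta_0|>r)\le0.05\Big\}.
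$$
This is the half-length of the shortest uniformly valid 95% confidence interval of fixed length. Each case below has a stationary model $\mathcal S$ and a homogeneous model $\mathcal H$. The object of study is $R(\mathcal S\cup\mathcal H)$.

### *Case 1: Fixed controls*

Condition on $(D_i,X_i)_{i\le N}$, and define
$$
\pi_i=P(T_i=1),\qquad \mu_i(t)=E[Y_i\mid T_i=t],\qquad \tau_i=\mu_i(1)-\mu_i(0).
$$
Let $w_i$ be given weights that equal $N/N_1$ on the $N_1\ge1$ treated units. The parameter is
$$
\theta_0=\frac1N\sum_{i=1}^Nw_i\tau_i .
$$
If the weighted sum of the untreated trends is zero, $\theta_0$ is the average treatment effect on the treated (ATT) in the sample. Abadie's weights for untreated units are $-(N/N_1)g(X_i)/(1-g(X_i))$, where $g$ is the propensity score.

**Assumption 2.1.** *The pairs $(T_i,Y_i)$ are independent. For all $i$, $\pi_i\in[\kappa,1-\kappa]$, $\operatorname{Var}(Y_i\mid T_i)\le B$, $|\tau_i|\le B$ and $|w_i|\le B$.*

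Let $V\subset\mathbb R^N$ be the span of the controls, the constant and $D$. Its dimension is unrestricted. Let $M$ be the orthogonal projection onto $V^\perp$, so that the leverages are $h_i=1-M_{ii}$. Let $\mathcal Z\subset V$ be the $q$-dimensional span of the regressors that are interacted with the period. The usual choice is $\mathcal Z=\operatorname{span}(1,D)$. Under Assumption 2.1, the two models are:

- $\mathcal S$: all $\pi_i$ equal one unknown number $\lambda$, and $N^{-1}\sum_i(EY_i)^2\le B$.
- $\mathcal H$: $\mu(0)\in V$ and $\tau\in\mathcal Z$.

Let $\hat\lambda$ be the mean of the $T_i$, clipped to $[\kappa,1-\kappa]$. Write $\circ$ for the entrywise product, and let $\mathcal Z_B=\{v\in\mathcal Z:\|v\|_\infty\le B\}$. The conventional estimators are
$$
\hat\theta_S=\frac1N\sum_i\frac{w_i(T_i-\hat\lambda)Y_i}{\hat\lambda(1-\hat\lambda)},\qquad
\hat\theta_H=\frac{w'\hat v}{N},\quad \hat v\in\arg\min_{v\in\mathcal Z_B}\|M(Y-T\circ v)\|.
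$$
The first is Abadie's estimator. The second is least squares with the bound on the trend imposed.

### *Case 2: Randomly sampled categories*

Now let the observations be i.i.d. Define $\pi(D,X)=P(T=1\mid D,X)$, $\mu_t(D,X)=E[Y\mid T=t,D,X]$ and $\tau=\mu_1-\mu_0$. For a given function $\omega(D,X)$ with $\omega(1,\cdot)=1$, the parameter is
$$
\theta_0=E[\tau\mid D=1]-\frac{E[\omega\tau\mid D=0]}{E[\omega\mid D=0]}.
$$
This is the ATT under conditional parallel trends if $\omega(0,\cdot)=g/(1-g)$. It is the ATT under unconditional parallel trends if $\omega\equiv1$. The models impose no link between $\omega$ and the distribution of $(D,X)$.

**Assumption 2.2.** *$|Y|\le1$, both $P(D=1)$ and $\pi$ lie in $[\kappa,1-\kappa]$, and $\omega\in[\kappa,1/\kappa]$.*

In Case 2, $X$ takes values in $\{1,\dots,L\}$ with unknown probabilities. Under Assumption 2.2, the two models are:

- $\mathcal S$: $\pi$ is constant.
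- $\mathcal H$: $\tau$ depends only on $D$.

Thus $\mathcal H$ is the DID regression with group-by-category fixed effects.

### *Case 3: Randomly sampled continuous controls*

Keep Assumption 2.2 and the same parameter. Let $X\in[0,1]^d$ have an unknown density in $[\kappa,1/\kappa]$ within each group, and let $\omega$ be $B$-Lipschitz in $X$. For $\alpha,\beta\in(0,1]$, the two models are:

- $\mathcal S$: $\pi$ is constant.
- $\mathcal H$: $\tau$ depends only on $D$, and within each group $\pi$ is $\alpha$-Hölder and $\mu_0$ is $\beta$-Hölder, both with constant $B$.

## 3 The New DID Estimators

### 3.1 The Main Algorithms

In (1.1) and below, $0/0=0$ and $x/0=\infty$ for $x>0$. Both algorithms use a large constant $t$ that depends only on $(\kappa,B,q)$.

**Algorithm 1** (Case 1)

1. *Choose a set $I$ that attains the minimum in (1.1) within a factor of two. Put $a_i=w_i/(1-h_i)$ for $i\notin I$ and $a_i=0$ for $i\in I$. Let $A=\operatorname{diag}(a)$, and let $F$ be the Frobenius norm of $AM$.*
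2. *Compute the regression residuals $\hat e=M(Y-T\circ\hat v)$ and the corrected estimator*
$$
\hat\theta_*=\hat\theta_H+\frac1N\sum_{i\notin I}\frac{w_i(T_i-\hat\lambda)}{\hat\lambda(1-\hat\lambda)}\,\frac{\hat e_i}{1-h_i}. \tag{3.1}
$$
3. *If $\|MA(T-\hat\lambda)\|>tF$, report $\hat\theta_H$. Otherwise, if $\|A\hat e\|>tF$, report $\hat\theta_S$. Otherwise report $\hat\theta_*$.*

The correction in (3.1) applies Abadie's weights to residuals that are inflated for leverage. Under $\mathcal H$ it is noise. Under $\mathcal S$ it estimates the error of the regression. Step 3 is needed because the correction can be very variable when leverages are near one. In that event, the source of the variability reveals which model has failed.

**Algorithm 2** (Cases 2 and 3)

*Apply the following steps within each group, and report the treated result minus the untreated result.*

1. *Split the group into two halves of size $n$. From the first half, compute the clipped mean $\hat\lambda$ of $T$ and the mean $\hat\omega$ of $\omega$.*
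2. *In the first half, pair observations in order of appearance within each cell. The cells are the categories in Case 2, and about $n^{2d/(d+2\alpha+2\beta)}$ equal cubes in Case 3. Let*
$$
\hat\tau=\frac{\sum_{\text{pairs}}(T_i-T_k)(Y_i-Y_k)}{\sum_{\text{pairs}}(T_i-T_k)^2},\quad\text{clipped to }[-2,2].
$$
3. *In the second half, put $\xi_i=\omega(D_i,X_i)(T_i-\hat\lambda)$ and $U_i=Y_i-\hat\tau T_i$. Let $\bar U_i$ be the mean of $U$ over the other members of the cell of $i$, or zero if there are none. Compute*
$$
\Psi=\frac1n\sum_i\xi_i(U_i-\bar U_i).
$$
*In Case 3 the cells now form the finest dyadic partition with $K_{l_0}\le n/\log^2n$ cubes, where $K_l=2^{dl}$.*
4. *For a partition, let $G$ be the sum, over cells with at least two members in the second half, of the product of the first two values of $\xi$. In Case 2, reject stationarity if $G>t\sqrt{L\wedge n}$. In Case 3, reject if $G>\sqrt{m_l}\log n$ for some dyadic partition with $K_{l_0}\le K_l\le n^2$, where $m_l=\min\{K_l,n^2/K_l\}$.*
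5. *After a rejection, return $\hat\tau$. Otherwise return $\hat\tau+\Psi/\{\hat\lambda(1-\hat\lambda)\hat\omega\}$.*

### 3.2 Theoretical Properties

#### 3.2.1 The Minimax Error for Every Design

Write $\|v\|_M^2=\sum_i(1-h_i)v_i^2$. The following lemma gives a dual description of $\rho$.

**Lemma 1.** *(i) Every $v\in\mathbb R^N$ satisfies $|w'v|/N\le\rho\max\{\|v\|_\infty,\|v\|_M\}$. (ii) Some $\delta\in\mathbb R^N$ with $\|\delta\|_\infty\le1$ and $\|\delta\|_M\le1$ satisfies $w'\delta/N\ge\rho/2$. (iii) $\rho\ge N^{-1/2}$.*

**Theorem 1.** *In Case 1 there is a constant $C$, depending only on $(\kappa,B,q)$, such that for every $N$, every design and all weights allowed by Assumption 2.1,*
$$
\rho/60\le R(\mathcal S\cup\mathcal H)\le C\rho .
$$
*Algorithm 1 attains the upper bound. In addition, $R(\mathcal S)\le CN^{-1/2}$. If $\mathcal Z=\operatorname{span}(1,D)$ and the sum of $1-h_i$ over each group is at least $\kappa N$, then also $R(\mathcal H)\le CN^{-1/2}$.*

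Hence doubly robust $\sqrt N$-consistent estimation is possible if and only if, after removing observations of total absolute weight $O(\sqrt N)$, the rest satisfy $\sum_i w_i^2/(1-h_i)=O(N)$.

#### 3.2.2 A Small Bias Property

The next result allows both models to be wrong. With $\bar\pi$ the mean of the $\pi_i$, measure the two violations by
$$
\Delta_S=\frac{\|\pi-\bar\pi\|}{\sqrt N},\qquad
\Delta_H=\min_{m\in V,\ v\in\mathcal Z_B}\frac{\|\mu(0)-m\|+\|\tau-v\|}{\sqrt N}.
$$

**Theorem 2.** *Suppose that Assumption 2.1 holds, $q$ is fixed and $\max_ih_i\le1-\kappa$. Then (3.1) with $I=\emptyset$ satisfies, uniformly over such designs and distributions,*
$$
\hat\theta_*-\theta_0=O_P\big((1+\Delta_H)N^{-1/2}+\Delta_S\Delta_H\big).
$$

In Chang's analysis, the product that governs the bias involves two first-stage errors. Here it involves the violations of two assumptions, and the coefficients on the controls need not be estimated consistently.

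#### 3.2.3 Randomly Sampled Controls

**Theorem 3.** *In Case 2, for all large $N$ and uniformly in $L\ge1$,*
$$
R(\mathcal S)\asymp N^{-1/2},\qquad R(\mathcal H)\lesssim N^{-1/2}+\frac{\sqrt L}{N},
$$
$$
R(\mathcal S\cup\mathcal H)\asymp N^{-1/2}+\min\Big\{1,\frac{\sqrt L\,(L\wedge N)^{1/4}}{N}\Big\}.
$$
*Algorithm 2 attains the last rate. Furthermore:*

*(a) If $L=N$ and the category probabilities are restricted to lie within a factor of three of one another, the minimax error over the union is still $N^{-1/4+o(1)}$.*

*(b) If the category probabilities within each group are known, the minimax error over the union is $O(N^{-1/2}+\sqrt L/N)$.*

**Theorem 4.** *In Case 3, let $s=\alpha+\beta$. Then*
$$
R(\mathcal S)\asymp N^{-1/2},\qquad R(\mathcal H)\asymp N^{-1/2}+N^{-2s/(d+2s)},
$$
*and $R(\mathcal S\cup\mathcal H)=N^{-\gamma+o(1)}$, where*
$$
\gamma=\min\Big\{\frac12,\ \frac{2s}{d+2s},\ \frac{2s}{d+\min(4\alpha,d)}\Big\}.
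$$
*Algorithm 2 attains this exponent. It is strictly smaller than the exponents of both models if and only if $\beta<\alpha$ and $s<d/2$.*

The rate for $\mathcal H$ alone is the familiar close-pair rate; see Robins et al. (2008), Shen et al. (2020) and Kennedy et al. (2024). I prove it for completeness. The new part is the third term in $\gamma$.

In the lower bounds for Theorems 3 and 4, the propensity score equals $1/2$ and the untreated trend is zero. The loss therefore has nothing to do with estimating the weights or with a failure of parallel trends. The stationary distributions used for Theorem 4 have $\beta$-Hölder means in both periods, so adding that restriction to $\mathcal S$ would not help.

## 4 Examples

**Fixed effects.** Let $V$ be spanned by the indicators of group-by-category cells. Then $h_i$ is the reciprocal of the cell size, and
$$
\rho\asymp N^{-1/2}+\frac1N\sum_{i\text{ alone in its cell}}|w_i|.
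$$
Suppose that the groups have equal size, half of the treated units are alone in their cells, and all other cells have two members. Each model allows $\sqrt N$-consistency, but no estimator is uniformly consistent over their union.

**High leverage without singletons.** Suppose that a fixed fraction of the treated units have $1-h_i=\eta$, and all other leverages are at most $1/2$. Then $\rho\asymp\min\{1,(N\eta)^{-1/2}\}$. The cost grows continuously as the leverages approach one.

**Counting controls.** If $\dim V=p$, at most $2p$ leverages exceed $1/2$, so $\rho\lesssim N^{-1/2}+p/N$. Designs with $p-2$ treated singletons attain this order. A conditional $\sqrt N$ guarantee for all designs therefore needs $p=O(\sqrt N)$. Theorem 3 reaches $N^{2/3}$ because, under random sampling, categories seen twice carry information about categories seen once.

**Continuous controls.** Take $d=4$, $\alpha=1$ and $\beta=1/4$. The exponents are $1/2$ for $\mathcal S$, $5/13$ for $\mathcal H$, and $5/16$ for their union.

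## 5 Conclusion

With many controls, being robust to whichever of stationarity and homogeneity holds can cost much more than using either assumption alone. Conditional on the controls, the cost is determined by the leverages. Under random sampling, it is determined by how much bias an undetectable change in composition can cause. Bounded leverages remove the extra cost in Case 1, and known category shares restore $\sqrt N$-consistency up to $L=O(N)$ in Case 2.

The results concern rates, and I have not derived limiting distributions or sharp constants. The upper bounds take the weights as given and allow only a bounded number of time-varying coefficients. Theorem 4 determines the exponent only, and does not cover Hölder orders above one.

# APPENDIX

## PROOFS

The constants $c,C>0$ may change from line to line. They depend only on $\kappa,B,q,d,\alpha,\beta$. All $O_P$ bounds are uniform over the model under discussion.

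**Lemma A.1.** *Suppose that one prior is supported on $\{P\in\mathcal P:\theta_0=0\}$, and another gives mass at least $3/4$ to $\{P\in\mathcal P:\theta_0\ge\Delta\}$. If the two mixture laws of the data are within $1/2$ in total variation, then $R(\mathcal P)\ge\Delta/2$.*

*Proof.* Suppose that an estimator achieves some $r<\Delta/2$. The event $\{\hat\theta>\Delta/2\}$ has probability at most $0.05$ under the first mixture and at least $0.75\times0.95$ under the second. The difference exceeds $1/2$. ∎

**Lemma A.2.** *(i) Let $(x_i,y_i)$ be independent centered pairs with $|x_i|\le1$ and $Ey_i^2\le C$. Then $\operatorname{Var}(x'Ky)\le C'\|K\|_F^2$ for every matrix $K$.*

*(ii) Let $\mathcal B$ be the unit ball of a norm on a $q$-dimensional space. If $f$ is a random affine map with $E\|f(v)\|\le b$ for all $v\in\mathcal B$, then $E\sup_{\mathcal B}\|f\|\le(2q+1)b$. If $f$ is a random bilinear form with $E|f(v,v')|\le b$ on $\mathcal B^2$, then $E\sup_{\mathcal B^2}|f|\le q^2b$.*

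*Proof.* (i) Each product $x_iy_k$ has bounded variance. Two such products are uncorrelated unless they have the same index set $\{i,k\}$.

(ii) By Auerbach's lemma, $\mathcal B$ contains a basis in which every point of $\mathcal B$ has coordinates in $[-1,1]$. Expand $f$ in this basis. ∎

### Proof of Lemma 1

For (i), split $w'v$ between $I$ and its complement, and apply Cauchy–Schwarz to the second part. For (iii), note that $N\rho\ge\|w\|\ge\|w\|_1/\sqrt N\ge\sqrt N$.

For (ii), if $\sum_{i:w_i\ne0}M_{ii}\le1$, take $\delta_i=\operatorname{sign}(w_i)$ and let $I$ contain all indices. Otherwise, by continuity, there is $b>0$ for which
$$
\delta_i=\operatorname{sign}(w_i)\min\{1,|w_i|/(bM_{ii})\}
$$
satisfies $\|\delta\|_M=1$. Put $I=\{i:|\delta_i|=1\}$.

Since $w_i\delta_i\ge bM_{ii}\delta_i^2$ for all $i$, we have $w'\delta\ge b$. Also $w'\delta\ge\sum_{i\in I}|w_i|$, and
$$
\sum_{i\notin I}w_i^2/M_{ii}=b^2\sum_{i\notin I}M_{ii}\delta_i^2\le b^2 .
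$$
The expression in braces in (1.1) is thus at most $2w'\delta$, which proves (ii). By (i), this set $I$ also meets the requirement of Algorithm 1. ∎

### Proof of Theorem 1

Steps 1 and 2 give bounds that use only Assumption 2.1. Steps 3 and 4 prove the upper bounds, and Step 5 proves the lower bound. Write
$$
\tilde T=T-\pi,\qquad \varepsilon_i=Y_i-\mu_i(T_i),\qquad e(v)=\tilde T\circ(\tau-v)+\varepsilon .
$$
By the choice of $I$, we have $\sum_{i\in I}|w_i|+F\le2N\rho$.

*Step 1.* For fixed $v\in\mathcal Z_B$, the pairs $(\tilde T_i,e_i(v))$ are independent and centered. Their variances are bounded, and their covariances are $\pi_i(1-\pi_i)(\tau_i-v_i)$. Lemma A.2 gives
$$
E\sup_{v\in\mathcal Z_B}\|AMe(v)\|\le CF, \tag{A.1}
$$
$$
E\sup_{v\in\mathcal Z_B}\Big|\tilde T'AMe(v)-\sum_{i\notin I}w_i\pi_i(1-\pi_i)(\tau_i-v_i)\Big|\le CF. \tag{A.2}
$$

*Step 2.* Fix $m^*\in V$ and $v^*\in\mathcal Z_B$, and put $b^*=\|\mu(0)-m^*\|+\|\tau-v^*\|$. Let $\Pi$ be the projection onto $\{M(T\circ v):v\in\mathcal Z\}$. Comparing the least squares criterion at $\hat v$ and at $v^*$ gives
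$$
\|M(T\circ(\hat v-v^*))\|\le2(\|\Pi\varepsilon\|+b^*),\qquad E[\|\Pi\varepsilon\|^2\mid T]\le qB. \tag{A.3}
$$
I claim that, for $t\ge1$, with probability at least $1-C/t$,
$$
\|\hat v-v^*\|_M\le C(t+b^*). \tag{A.4}
$$

Let $M_0$ be the projection onto the orthogonal complement of $V+\{\pi\circ v:v\in\mathcal Z\}$. Then $M-M_0$ is a projection of rank at most $q$. Define $Q(v,v')=(\tilde T\circ v)'M_0(\tilde T\circ v')$. For $v,v'\in\mathcal Z$,
$$
\|M(T\circ v)\|^2\ge Q(v,v),\qquad EQ(v,v)\ge\frac\kappa2\big(\|v\|_M^2-q\|v\|_\infty^2\big),
$$
and Lemma A.2(i) gives $\operatorname{Var}Q(v,v')\le C\|v\|_M^2\|v'\|_\infty^2$.

Put $y=2(t+b^*)$ and $r=C_0y$. Apply Lemma A.2(ii) to the norm $\max\{\|v\|_\infty,\|v\|_M/r\}$. With probability at least $1-1/t$, we have $|Q-EQ|\le Ctr$ on the unit ball of this norm. On that event, if $C_0$ is large, every $v\in\mathcal Z$ with $\|v\|_\infty\le1$ and $\|v\|_M=r$ satisfies $Q(v,v)\ge\kappa r^2/4>y^2$. By scaling, the same holds when $\|v\|_M>r$.

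By (A.3), the vector $v=(\hat v-v^*)/(2B)$ has $Q(v,v)\le y^2$ with probability at least $1-C/t$. Hence $\|v\|_M<r$, which proves (A.4).

*Step 3.* Suppose that $\mathcal H$ holds. Take $m^*=\mu(0)$ and $v^*=\tau$, so that $b^*=0$. By (A.4) and Lemma 1(i), $|\hat\theta_H-\theta_0|\le Ct\rho$ with probability at least $1-C/t$. Under the last condition of the theorem, $\|v\|_M^2\ge\kappa N\|v\|_\infty^2$ on $\mathcal Z$, so (A.4) also gives $R(\mathcal H)\le CN^{-1/2}$.

The residual vector is $\hat e=M\varepsilon-M(T\circ(\hat v-\tau))$. By (A.3),
$$
E\|A\hat e\|\le E\|AM\varepsilon\|+2F\,E\|\Pi\varepsilon\|\le CF .
$$
So Algorithm 1 reports $\hat\theta_S$ with probability at most $C/t$.

Let $z=MA(T-\hat\lambda)$. The correction in (3.1) equals $z'\hat e/\{N\hat\lambda(1-\hat\lambda)\}$. By (A.3), $E[|z'\hat e|\mid T]\le C\|z\|$. The correction is used only if $\|z\|\le tF$. Therefore, outside an event of probability $C/t$, it is either unused or at most $Ct^2\rho$ in absolute value.

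*Step 4.* Suppose that $\mathcal S$ holds. The sum $\sum_iw_i\tilde T_iY_i$ has mean $N\lambda(1-\lambda)\theta_0$ and variance at most $CN$. Since $E(\hat\lambda-\lambda)^2\le1/N$, it follows that $E|\hat\theta_S-\theta_0|\le CN^{-1/2}$. This bounds $R(\mathcal S)$, and by Lemma 1(iii) it is at most $C\rho$.

Next,
$$
E\|z\|\le E\|MA\tilde T\|+F\sqrt N\,E|\hat\lambda-\lambda|\le2F .
$$
So $\hat\theta_H$ is reported with probability at most $2/t$.

It remains to treat $\hat\theta_*$. Let $m=EY$. Since $M\hat v=0$, we have $\hat e=Mm+Me(\hat v)$. If $\|AMm\|>2tF$, then (A.1) shows that $\|A\hat e\|>tF$ with probability at least $1-C/t$, and $\hat\theta_*$ is then not reported.

Suppose instead that $\|AMm\|\le2tF$. Decompose
$$
(T-\hat\lambda)'A\hat e=\tilde T'AMe(\hat v)+\tilde T'AMm+(\lambda-\hat\lambda)\sum_ia_i\hat e_i .
$$
The second term is centered, with standard deviation at most $2tF$. When $\hat\theta_*$ is reported, the third term is at most $|\hat\lambda-\lambda|\sqrt N\,tF$ in absolute value. Apply (A.2) to the first term. Outside an event of probability $C/t$, whenever $\hat\theta_*$ is reported,
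$$
(T-\hat\lambda)'A\hat e=\lambda(1-\lambda)\sum_{i\notin I}w_i(\tau_i-\hat v_i)+O(t^2F).
$$
The sum differs from $N(\theta_0-\hat\theta_H)$ by at most $2B\sum_{i\in I}|w_i|$. Replacing $\lambda$ by $\hat\lambda$ changes the estimator by $O(tN^{-1/2})$ outside a further event of probability $1/t$. Hence $|\hat\theta_*-\theta_0|\le Ct^2\rho$.

Choosing $t$ so that the exceptional probabilities in each of Steps 3 and 4 total at most $0.05$ proves the upper bound.

*Step 5.* Take $\delta$ from Lemma 1(ii). Let $\Gamma=\operatorname{diag}(\delta)/10$, with diagonal entries $\Gamma_i$. Draw the parameter $m\sim\mathcal N(0,\mathrm{Id}-M)$, so that $m\in V$. With independent standard normal variables $\zeta_i,\zeta_i'$, consider two constructions:
$$
\begin{aligned}
\text{(H)}\quad&Z_i=\Gamma_im_i+(1-\Gamma_i^2)^{1/2}\zeta_i,&&Y_i=m_i+\zeta_i';\\
\text{(S)}\quad&Z_i=\zeta_i,&&Y_i=m_i+\Gamma_iZ_i+(1-\Gamma_i^2)^{1/2}\zeta_i'.
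\end{aligned}
$$
In both, and independently across $i$, let $T_i=1\{Z_i>0\}$ with probability $1/2$, and let $T_i$ be a fair coin otherwise.

Given $m$, construction (H) has $\pi_i\in[1/4,3/4]$, $\mu(0)=m$ and $\tau=0$. It lies in $\mathcal H$, with $\theta_0=0$.

Given $m$, construction (S) has $\pi_i=1/2$, $EY_i=m_i$, conditional variances at most one, and $\tau_i=\sqrt{2/\pi}\,\Gamma_i$, where $\pi$ under the root is the circle constant. Thus $\theta_0\ge\rho/30$. The distribution lies in $\mathcal S$ when $\|m\|^2\le BN$. By Markov's inequality this has probability at least $3/4$.

After averaging over $m$, the vector $(Z,Y)$ is centered Gaussian in both constructions, with
$$
\Sigma_S=\begin{pmatrix}\mathrm{Id}&\Gamma\\ \Gamma&2\,\mathrm{Id}-M\end{pmatrix}\succeq0.9\,\mathrm{Id},\qquad
\Sigma_H-\Sigma_S=-\begin{pmatrix}\Gamma M\Gamma&\Gamma M\\ M\Gamma&0\end{pmatrix}.
$$
Since $\|\Gamma M\|_F=\|\delta\|_M/10\le1/10$, the eigenvalues $x_j$ of $\Sigma_S^{-1/2}(\Sigma_H-\Sigma_S)\Sigma_S^{-1/2}$ satisfy $\sum_jx_j^2\le(2/9)^2$. The Kullback–Leibler divergence is
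$$
\tfrac12\sum_j\{x_j-\log(1+x_j)\}\le\tfrac12\sum_jx_j^2 .
$$
By Pinsker's inequality, the total variation distance is at most $1/9$. The data $(T,Y)$ are obtained from $(Z,Y)$ by the same randomization in both constructions. Lemma A.1 gives $R(\mathcal S\cup\mathcal H)\ge\rho/60$. ∎

### Proof of Theorem 2

Here $\max_i|a_i|\le B/\kappa$, $F\le C\sqrt N$ and $\|v\|_M^2\ge\kappa\|v\|^2$. Let $(m^*,v^*)$ attain the minimum in $\Delta_H$. Put $r=\mu(0)-m^*$, $x=\tau-\hat v$ and $u=\pi-\hat\lambda$. By (A.4) and $\hat\lambda-\bar\pi=O_P(N^{-1/2})$,
$$
\|r\|+\|x\|=O_P(1+\sqrt N\Delta_H),\qquad \|u\|=O_P(1+\sqrt N\Delta_S).
$$
Since $\hat e=M(r+T\circ x+\varepsilon)$,
$$
(T-\hat\lambda)'A\hat e=\tilde T'AMe(\hat v)+\tilde T'AM(r+\pi\circ x)+u'AM(r+T\circ x)+u'AM\varepsilon .
$$
The four terms are bounded as follows.

- By (A.2), the first is $\sum_iw_i\pi_i(1-\pi_i)x_i+O_P(\sqrt N)$.
- The second is affine in $\hat v$, so Lemma A.2(ii) bounds it by $O_P(\sqrt N(1+\Delta_H))$.
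- The third is at most $C\|u\|(\|r\|+\|x\|)$.
- Conditioning on $T$ shows that the fourth is $O_P(\sqrt N)$.

Finally, $|\pi_i(1-\pi_i)-\hat\lambda(1-\hat\lambda)|\le|u_i|$. The sum in the first term therefore differs from $N\hat\lambda(1-\hat\lambda)(\theta_0-\hat\theta_H)$ by at most $B\|u\|\|x\|$. Dividing by $N\hat\lambda(1-\hat\lambda)$ and using $\Delta_S\le1$ gives the result. ∎

### Proof of Theorems 3 and 4: Upper Bounds

Condition on the group labels. With probability tending to one, $n\asymp N$ in both groups. It suffices to estimate $\vartheta=E[\omega\tau]/E[\omega]$ within one group, so $D$ is dropped from the notation. For a partition, let $p_j$ be the cell probabilities and $n_j$ the cell counts in the relevant half.

I use the Efron–Stein inequality in the form $\operatorname{Var}f\le\sum_iE(f-f_{-i})^2$, where $f_{-i}$ is computed without observation $i$.

*Step 1.* Consider $\hat\tau$ under $\mathcal H$, computed from $K$ cells. The number of pairs, $m=\sum_j\lfloor n_j/2\rfloor$, is at least one third of the number of observations that are not alone in their cell. Cells with $p_j\ge1/(2K)$ carry at least half of the probability, so $Em\ge c\min\{n,n^2/K\}$.

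Deleting an observation changes $m$ by at most one, and only if its cell count is even. Hence $\operatorname{Var}m\le2Em$, and $m\ge Em/2$ with probability at least $1-8/Em$.

Given the cell labels, the pairs are independent. Each $(T_i-T_k)^2$ has conditional mean at least $\kappa$. Each $(T_i-T_k)\{Y_i-Y_k-\tau(T_i-T_k)\}$ is bounded, and has the same conditional mean as
$$
\{\pi(X_i)-\pi(X_k)\}\{\mu_0(X_i)-\mu_0(X_k)\}.
$$
This product is zero in Case 2 and $O(K^{-s/d})$ in Case 3. Therefore $\hat\tau-\tau=O_P(r_H)$, where
$$
r_H=n^{-1/2}+\sqrt L/n\ \ \text{(Case 2)},\qquad r_H=n^{-1/2}+n^{-2s/(d+2s)}\ \ \text{(Case 3)}.
$$
If $Em$ is bounded, the same conclusion holds because $\hat\tau$ is clipped. This proves the upper bounds on $R(\mathcal H)$.

*Step 2.* Condition on the first half. Let $u(X)=E[\xi\mid X]=\omega(\pi-\hat\lambda)$ and $b(X)=E[U\mid X]$. Write $u_j,b_j$ for their conditional means in cell $j$. Define
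$$
\psi=E\operatorname{Cov}(\xi,U\mid X)=E[\omega\pi(1-\pi)(\tau-\hat\tau)].
$$
Conditioning on the cell labels gives
$$
E\Psi-\psi=E\operatorname{Cov}\big(u(X),b(X)\mid\text{cell}\big)+\sum_jp_j(1-p_j)^{n-1}u_jb_j. \tag{A.5}
$$
A cell with $k\ge2$ members contributes $\sum_i\xi_iU_i-(k-1)^{-1}\sum_{i\ne l}\xi_iU_l$ to $n\Psi$. Deleting one member changes this by $O(1)$, and the same is true for a singleton. Thus $\operatorname{Var}\Psi\le C/n$.

Deleting an observation changes $G$ only if it is one of the first two members of a cell with $n_j\ge2$. Hence
$$
EG=\sum_jP(n_j\ge2)u_j^2,\qquad \operatorname{Var}G\le C\sum_jP(n_j\ge2), \tag{A.6}
$$
where $P(n_j\ge2)\asymp\min\{1,np_j\}^2$. The last sum is at most $L\wedge n$ in Case 2, and is of order $m_l$ in Case 3.

Let $\mathcal E$ be the event that every test statistic is within half of its threshold from its mean. Case 3 uses $O(\log n)$ statistics. By Chebyshev's inequality, $P(\mathcal E)\ge0.99$ when $t$ and $n$ are large.

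*Step 3.* Under $\mathcal S$, $\|u\|_\infty=O_P(n^{-1/2})$. By (A.6), each $EG$ is negligible relative to its threshold. So on $\mathcal E$, with probability tending to one, there is no rejection. By (A.5), $\Psi=\psi+O_P(n^{-1/2})$. Since $\psi=\lambda(1-\lambda)E[\omega](\vartheta-\hat\tau)$, the output is $\vartheta+O_P(n^{-1/2})$.

*Step 4.* Under $\mathcal H$, a rejection gives the error $O_P(r_H)$. Also $|\psi|\le C|\hat\tau-\tau|$. It therefore remains to bound (A.5) when $\mathcal E$ holds and there is no rejection. In that case each $EG$ is at most twice its threshold.

In Case 2 the first term of (A.5) is zero. Since $np_j(1-p_j)^{n-1}\le\min\{1,np_j\}$, Cauchy–Schwarz and (A.6) give
$$
n\,|E\Psi-\psi|\le C\sum_j\min\{1,np_j\}|u_j|\le C\sqrt{L\,EG}\le C\sqrt L\,(L\wedge n)^{1/4}.
$$
The output and the parameter are bounded, so the error is also $O(1)$. This proves the upper bounds in Theorem 3 and in part (a).

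For part (b), omit the test and replace $\Psi$ by
$$
\frac1n\sum_i\xi_iU_i-\frac1{n(n-1)}\sum_{i\ne k}\frac{1\{X_i=X_k\}}{p_{X_i}}\,\xi_iU_k .
$$
This is unbiased for $\psi$. Its kernel has bounded conditional means and second moment $O(L)$, so its variance is $O(1/n+L/n^2)$.

*Step 5.* In Case 3 the second term of (A.5) is $O(e^{-c\log^2n})$. In the first term, $b=\mu_0+(\tau-\hat\tau)\pi$, and the second summand contributes $O_P(r_H)$.

Let $u^{(l)}$ and $\mu^{(l)}$ be the conditional expectations of $u$ and $\mu_0$ given the dyadic partition with $K_l$ cubes. By orthogonality of martingale increments,
$$
E\operatorname{Cov}(u,\mu_0\mid\text{cell})=\sum_{l>l_0}E\big[(u^{(l)}-u^{(l-1)})(\mu^{(l)}-\mu^{(l-1)})\big].
$$
The two increments are bounded by $CK_l^{-\alpha/d}$ and $CK_l^{-\beta/d}$. The levels with $K_l>n^2$ therefore contribute $O(n^{-2s/d})$.

At the other levels, (A.6) gives $EG\ge c\,m_l\|u^{(l)}\|_{L^2(P)}^2$. Also $m_l\ge c\,n^2/(K_l\log^4n)$. Since $EG\le2\sqrt{m_l}\log n$,
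$$
\|u^{(l)}-u^{(l-1)}\|_{L^2(P)}\le\|u^{(l)}\|_{L^2(P)}\le C(K_l/n^2)^{1/4}\log^{3/2}n .
$$
Up to logarithmic factors, these $O(\log n)$ levels contribute at most
$$
\sup_{K\ge K_{l_0}}K^{-\beta/d}\min\{K^{-\alpha/d},(K/n^2)^{1/4}\}.
$$
There are three cases.

- If $4\alpha\ge d$, the supremum is at most $K_{l_0}^{-s/d}=n^{-s/d+o(1)}$.
- If $4\beta>d$, it is at most $n^{-1/2}$.
- Otherwise the expression is largest at $K=n^{2d/(d+4\alpha)}$, where it equals $n^{-2s/(d+4\alpha)}$.

Together with $r_H$, this gives the upper bound $N^{-\gamma+o(1)}$. ∎

### Proof of Theorems 3 and 4: Lower Bounds

Put $T^*=2T-1$ and let $Y\in\{-1,1\}$. In every construction, $D$ is a fair coin independent of $X$. Among untreated units, $T^*$ and $Y$ are independent fair signs. Thus $\theta_0=E[\tau\mid D=1]$. The constant $c_0>0$ below is small.

*Step 1.* Let $X$ be uniform and $\pi=1/2$. Compare $E[Y\mid D,X,T]=0$ with $E[Y\mid D,X,T]=c_0N^{-1/2}DT^*$. Both laws lie in $\mathcal S\cap\mathcal H$, and the divergence between the $N$-fold products is $O(c_0^2)$. Lemma A.1 gives all the lower bounds of order $N^{-1/2}$.

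*Step 2.* This step prepares Steps 3 and 4. Let $u$ and $m$ be functions of $(D,X)$ that are bounded by $1/4$ and vanish at $D=0$. Define two conditional densities of $(T^*,Y)$ relative to independent fair signs:
$$
p_H=(1+T^*u)(1+Ym),\qquad p_S=1+Ym+T^*Yum .
$$
They differ only by the term $T^*u$, and both lie in $[1/2,2]$. Under $p_H$ we have $\pi=(1+u)/2$, $\mu_0=m$ and $\tau=0$. Under $p_S$ we have $\pi=1/2$ and $\tau=2um$.

I compare Poisson samples whose random intensities have total mass at least $2N$. Such a sample has at least $N$ points with probability $1-o(1)$. Given the intensity, $N$ of its points chosen at random are i.i.d. from the normalized intensity. It therefore suffices to bound the distance between the Poisson mixtures.

The cells will be independent. If their $\chi^2$ divergences sum to $x$, the total divergence is at most $e^x-1$.

*Step 3.* Consider Case 2. By monotonicity in $L$ and by Step 1, we may assume that $L$ is large and $L\le N^{3/2}$. Give one category expected count $2N$, with $u=m=0$. Set
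$$
a=\frac{L\wedge N}{2L},\qquad \epsilon=c_0\frac{(L\wedge N)^{1/4}}{\sqrt L}.
$$
Each remaining category is independently of one of two types.

- With probability $a$ it is common. Its expected count is $1$, and $u=m=0$.
- Otherwise it is rare. Its expected count is $\epsilon$, and $u=m=\sigma D/4$ for a fair sign $\sigma$.

Take the law of a common category as the reference. Under either hypothesis, a category with $k$ points has likelihood ratio
$$
a+(1-a)e^{1-\epsilon}\epsilon^k\,E_\sigma\prod_{i=1}^kp(i),
$$
where $p$ is $p_H$ or $p_S$. The two ratios agree for $k\le1$, because $E_\sigma u=0$. For $k\ge2$ they differ by at most $e(2\epsilon)^k$. Both are at least $a$. Hence each category has $\chi^2$ divergence at most $C\epsilon^4/a$. The sum is at most $CL\epsilon^4/a=2Cc_0^4$, which is small.

With prior probability at least $3/4$, there are at least $L/4$ rare categories and at most $4N$ common ones. Since $L\epsilon\le N$, the total intensity is then at most $7N$. Under $p_S$ the treated units in rare categories have $\tau=1/8$, so
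$$
\theta_0\ge cL\epsilon/N=cc_0\sqrt L\,(L\wedge N)^{1/4}/N .
$$
Under $p_H$, $\theta_0=0$. Lemma A.1 proves the main lower bound of Theorem 3.

*Step 4.* This step keeps the cell probabilities comparable. Take $K\ge N$ cells, and put $\nu=4N/K\le4$. The cells are categories in Case 2 and equal cubes in Case 3.

In Case 2 let $\phi_j=1$. In Case 3 let $\phi_j$ be the rescaling to cube $j$ of a fixed nonzero Lipschitz function $\phi:[0,1]^d\to[0,1]$ that vanishes on the boundary. Cell $j$ has expected count $\nu f_j$, with $X$ uniform within the cell, and
$$
u=\delta\sigma_jD\phi_j(X),\qquad m=b\sigma_j'D\phi_j(X),\qquad 0<\delta,b\le1/4 .
$$
The triples $(f_j,\sigma_j,\sigma_j')$ are i.i.d. Here $f$ is uniform on $[1/2,3/2]$, $\sigma'$ is an independent fair sign, and the sign $\sigma$ satisfies $E[\sigma\mid f,\sigma']=\sigma'\eta(f)$.

To define $\eta$, let $J=\lceil2\log N/\log\log N\rceil$, and let $P_{J-1}$ be the Legendre polynomial of degree $J-1$. Set
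$$
\eta(f)=e^{\nu f}\eta_0(f),\qquad \eta_0(f)=(-1)^{J-1}e^{-6}\,\frac{P_{J-1}(2f-2)}{4f^2}.
$$
Then $|\eta|\le1$. By orthogonality,
$$
E[\eta_0(f)f^k]=0\qquad\text{for }2\le k\le J. \tag{A.7}
$$
Rodrigues' formula and integration by parts give
$$
E[\eta_0(f)f]=\frac{e^{-6}}{4}\,2^{1-J}\int_{-1}^1\frac{(1-x^2)^{J-1}}{(x+2)^{J}}\,dx\ge c\,8^{-J}.
$$
Expanding $e^{\nu f}$ and using (A.7) yields
$$
E[f\sigma\sigma']=E[f\eta(f)]\ge c\,8^{-J}-C\,6^J/J!=N^{-o(1)}.
$$

Under $p_S$, the parameter $\theta_0$ is a positive constant times $\delta b\sum_jf_j\sigma_j\sigma_j'/\sum_jf_j$. Since $K\ge N$, Chebyshev's inequality shows that $\theta_0\ge\delta b\,N^{-o(1)}$ with prior probability tending to one. Under $p_H$, $\theta_0=0$.

Take as reference a cell with expected count $\nu$ and $u=m=0$. A cell with $k$ points has likelihood ratio
$$
E\Big[e^{\nu(1-f)}f^k\prod_{i=1}^kp(i)\Big]\ge e^{-2}4^{-k}.
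$$
The two ratios agree for $k\le1$, because $E[\sigma\mid f]=0$. For $k\ge2$, expand the product in powers of $\delta\sigma$.

- The term of order zero is the same under both hypotheses.
- The term of order one has the factor $E[e^{-\nu f}f^k\eta(f)]$. It vanishes for $k\le J$ by (A.7), and is at most $C^k$ otherwise.
- The remaining terms total at most $C^k\delta^2$.

The $\chi^2$ divergences therefore sum to at most
$$
K\sum_{k\ge2}\frac{(C\nu)^k}{k!}\big(\delta^4+1\{k>J\}\big)\le C\,\frac{N^2}{K}\Big(\delta^4+\frac{C^J}{J!}\Big)=C\,\frac{N^2\delta^4}{K}+o(1),
$$
because $J!=N^{2+o(1)}$. If $N^2\delta^4/K\le c_0^4$ and the distributions belong to the models, Lemma A.1 gives the lower bound $\delta b\,N^{-o(1)}$.

For Theorem 3(a), take $K=N$, $\delta=c_0N^{-1/4}$ and $b=1/4$. The category probabilities are proportional to the $f_j$, so they lie within a factor of three of one another.

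For Theorem 4, let $K$ be the smallest $d$-th power of an integer that is at least $\max\{N,N^{2d/(d+4\alpha)}\}$. Take $\delta=c_0K^{-\alpha/d}$ and $b=c_0K^{-\beta/d}$. The density of $X$ lies in $[1/3,3]$. The function $u$ is $\alpha$-Hölder, and $m$ and $um$ are $\beta$-Hölder, all with constants $O(c_0)$. Also $N^2\delta^4/K\le c_0^4$. Since
$$
\delta b\asymp N^{-2s/(d+\min(4\alpha,d))},
$$
this gives the third term of $\gamma$.

*Step 5.* It remains to show that $R(\mathcal H)\gtrsim N^{-2s/(d+2s)}$ in Case 3 when $s<d/2$. For $s\ge d/2$ this bound follows from Step 1.

Let $X$ be uniform. Take $K=k^d\asymp N^{2d/(d+2s)}$ with $k$ an integer, and put $\delta=c_0K^{-\alpha/d}$ and $b=c_0K^{-\beta/d}$. For $j\in\{0,\dots,k\}^d$, define
$$
\varphi_j(x)=\prod_{l=1}^d\cos\Big(\frac\pi2(kx_l-j_l)\Big)1\{|kx_l-j_l|\le1\},
$$
so that $\sum_j\varphi_j^2=1$ on the unit cube. Let $\Phi=\sum_j\sigma_j\varphi_j$ with independent fair signs, and let $\Phi'$ be an independent copy. These functions are bounded and $Ck$-Lipschitz, with $E\Phi(x)=0$ and $E\Phi(x)^2=1$.

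Among treated units, let $E[T^*\mid X]=\delta\Phi(X)$, and compare
$$
E[Y\mid X,T^*]=b\Phi\qquad\text{with}\qquad E[Y\mid X,T^*]=b\Phi'+\epsilon(T^*-\delta\Phi),\quad \epsilon=\frac{\delta b}{1-\delta^2}.
$$
For small $c_0$, both priors are supported on $\mathcal H$. The parameter equals $0$ under the first and $2\epsilon$ under the second.

Link two observations if some $\varphi_j$ is nonzero at both. Given all $(D_i,X_i)$, the connected components are independent under each mixture. An isolated treated observation has $ET^*=EY=0$ and $ET^*Y=\delta b$ under both priors, so its two laws coincide.

The ratio $N/K$ is of the order of a negative power of $N$. For a large fixed $k_0$, the probability that some component has more than $k_0$ points is $O(N(N/K)^{k_0})=o(1)$. The expected number of linked pairs is $O(N^2/K)$.

In a component with at most $k_0$ points, each outcome probability is bounded away from zero. It is a polynomial in $(\delta,b,\epsilon)$ with bounded degree and coefficients. At $\epsilon=0$, the two polynomials agree whenever $\delta=0$ or $b=0$. They therefore differ by $O(\delta b)$, and the component has $\chi^2$ divergence $O(\delta^2b^2)$.

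With probability at least $0.9$ over the design, these divergences sum to at most $C(N^2/K)\delta^2b^2\le Cc_0^4$. For small $c_0$ the total variation distance is below $1/2$. Lemma A.1 gives $R(\mathcal H)\ge\epsilon\asymp N^{-2s/(d+2s)}$.

Steps 1, 4 and 5 give the three terms of $\gamma$. The third is strictly the smallest exactly when $\min(4\alpha,d)>2s$, that is, when $\beta<\alpha$ and $s<d/2$. ∎
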